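\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pk}{\mathcal{P}_{\mathcal{K}}}
\newcommand{\xd}{x^\dagger}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Group Symmetry Gives the Accelerated Rate of the\\ Completed Operator in Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a convexly constrained linear inverse problem with an approximately symmetric solution can be solved at the accelerated rate of its group-completed forward operator, using one gradient of the incomplete data term per iteration. Under the hypothesis of Tang and Xu, this replaces their iteration factor $L/\mu$ by $\sqrt{L_\star/\mu}$, where $L_\star\le L$ can be smaller than $L$ by the number of group elements used. The error due to asymmetry is optimal up to a constant, and can be made zero on a whole band of non-symmetric signals. We also determine the cost of higher accuracy, with a lower bound for all randomized algorithms.
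\end{abstract}

\section{Introduction}

We study the recovery of a signal $\xd$ from measurements
\[
 b=A\xd+w,\qquad A\in\mathbb{R}^{m\times d},
\]
where $w$ is noise and $\xd$ lies in a known closed convex set $\K$. Write $f(x)=\frac12\|Ax-b\|^2$, let $\Pk$ be the Euclidean projection onto $\K$, and let $\C=\{a(x-\xd):a\ge0,\ x\in\K\}$. Projected gradient descent on $f$ converges linearly, up to the noise, if $A$ is bounded below on the cone $\C$ \cite{ORS}. This condition often fails for undersampled systems such as sparse-view CT.

Tang and Xu \cite{TX} used symmetry to weaken it. Let a group $G$ act by orthogonal matrices $T_g$, and let $G_\star\subseteq G$ be a symmetric set of $n$ elements containing the identity. Write $\E_g$ for the average over $G_\star$, and put
\[
 A_g=AT_g,\qquad H=\E_gA_g^TA_g,\qquad \|v\|_B^2=v^TBv\quad(B\succeq0).
\]
Thus $H$ is the normalized Gram matrix of the completed operator, which stacks the $A_g$. We assume throughout that
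\begin{equation}\label{hyp}
 \|v\|_H^2\ge\mu\|v\|^2\quad(v\in\C),\qquad \|A\|^2\le L,\qquad \|H\|\le L_\star,
\end{equation}
with known constants $0<\mu\le L_\star\le L$.\footnote{The first inequality is the form of the hypothesis used in the proof in \cite{TX}. The version displayed there has unsquared norms and a different normalization, and implies ours with $\mu=n\mu_{G_\star}^2$.} The last condition is no restriction, since $\|A\|^2/n\le\|H\|\le\|A\|^2$. Set $\kappa=L/\mu$ and $\kappa_\star=L_\star/\mu$. The method of \cite{TX} is
\[
 x_{k+1}=\Pk\big[x_k-L^{-1}A_g^T(A_gx_k-b)\big],\qquad g\text{ uniform on }G_\star.\tag{Group-PGD}
\]
For $x_0\in\K$ and $R=\|x_0-\xd\|$, their theorem gives
\begin{equation}\label{old}
 \E\|x_K-\xd\|\le\alpha^KR+(1-\alpha^K)(1+\alpha)\frac{\ve_0}{\mu},\qquad \alpha=\sqrt{1-1/\kappa}.
\end{equation}
Here $\ve_0=\ve_G+\ve_w\|w\|$ and, with suprema over $g\in G_\star$ and $v\in\C$ with $\|v\|\le1$,
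\[
 \ve_G=\sup\ip{A_gv}{A(\xd-T_g\xd)},\qquad \ve_w\|w\|=\sup\ip{A_gv}{w}.
\]
Their estimate of $\ve_G$ makes the error due to asymmetry of order $\kappa\max_g\|\xd-T_g\xd\|$.

We know of no later improvement of \eqref{old}; the subsequent work \cite{XLT} concerns symmetry in the denoiser. The natural competitor is accelerated variance reduction \cite{AZ,ZSC} applied to $F(x)=\E_gf(T_gx)$, which has also been studied under restricted strong convexity \cite{TGBD}. It needs of order $n+\sqrt{n\kappa}$ gradients of $f$ per digit of accuracy, and this is optimal for general finite sums \cite{WS}.

In this paper we show that $\sqrt{\kappa_\star}$ gradients per digit suffice, whatever the value of $n$. When the operators $A_g$ see essentially different parts of the signal, so that $L\asymp nL_\star$, the three costs are
\[
 n\kappa_\star\ \ \text{(Group-PGD)},\qquad n\sqrt{\kappa_\star}\ \ \text{(variance reduction)},\qquad \sqrt{\kappa_\star}\ \ \text{(Theorem \ref{main})}.
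\]
Our error due to asymmetry is at most $3\sqrt\kappa\,\delta$, where
\[
 \delta^2=\E_g\|\xd-T_g\xd\|^2 ,
\]
and no estimator can improve the order of this bound. On some instances $\ve_0/\mu$ is smaller still. We show that the further digits then cost $\sqrt{\kappa\min\{n,\kappa\}}$ gradients each, and that this is necessary even for an algorithm that knows the group action completely.

\section{One scan for the whole orbit: moving the group out of the data term}

Instead of averaging $f$ over $G_\star$, we keep $f$ and penalize asymmetry. Such penalties are well known; see \cite{OZKB}. The point here is that a suitable penalty also gives a preconditioner that does not involve $A$, and in whose metric the restricted condition number is $O(\kappa_\star)$.

Call a matrix $Q_0$ \emph{admissible} if $0\preceq Q_0\preceq8LI$ and
\[
 \E_g\|A(I-T_g)v\|^2\le\|v\|_{Q_0}^2\qquad(v\in\mathbb{R}^d).
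\]
For every group, $Q_0=L\Delta$ is admissible, where $\Delta=\E_g(I-T_g)^T(I-T_g)\preceq4I$. Note that $\delta=\|\xd\|_\Delta$. For the sets of consecutive powers used in \cite{TX} there is a second choice, which involves $L_\star$ in place of $L$ at low frequencies.

\begin{lemma}\label{interval}
Let $G_\star=\{g^j:|j|\le(n-1)/2\}$ with $n$ odd, and let $T=T_g$. Then
\[
 Q_0=\min\big\{2L\Delta,\ \tfrac14n^2L_\star(I-T)^T(I-T)\big\}
\]
is admissible. The two matrices commute, and the minimum is taken in a common orthonormal eigenbasis.
\end{lemma}

\begin{proof}
Put $v'=(T-I)v$. For $1\le j\le(n-1)/2$, telescoping and Cauchy--Schwarz give
\[
 \|A(I-T^j)v\|^2+\|A(I-T^{-j})v\|^2\le j\sum_{i=-j}^{j-1}\|AT^iv'\|^2\le jnL_\star\|v'\|^2.
\]
Summing over $j$ and dividing by $n$ shows that $\E_g\|A(I-T_g)v\|^2\le\frac18n^2L_\star\|v'\|^2$. The left side is also at most $L\|v\|_\Delta^2$. Split $v=v_1+v_2$ according to which matrix has the smaller eigenvalue, apply the corresponding bound to each part, and use $\|y_1+y_2\|^2\le2\|y_1\|^2+2\|y_2\|^2$.
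\end{proof}

Small asymmetry need not be penalized at all. Fix an admissible $Q_0$ and a threshold $0\le\tau<\mu$. With $(\cdot)_+$ denoting the positive part of a symmetric matrix, define
\[
 Q=(Q_0-\tau I)_+,\qquad \Phi(x)=f(x)+\tfrac12\|x\|_Q^2,\qquad W=4L_\star I+3Q,\qquad \nu=\tfrac12(\sqrt\mu-\sqrt\tau)^2 .
\]
The Hessian of $\Phi$ is $M=A^TA+Q$. We have $\|M\|\le9L$, $\|W\|\le28L$ and $\nu\le L_\star/2$. The next lemma is a relative, on a cone, of the Hautus inequalities for observability and admissibility of unitary groups \cite{Mi}.

\begin{lemma}\label{compare}
We have $M\preceq W$, and every $v\in\C$ satisfies
\[
 \nu\|v\|^2\le\|v\|_M^2,\qquad \|v\|_W^2\le\frac{6L_\star}{\nu}\|v\|_M^2 .
\]
\end{lemma}

\begin{proof}
The triangle inequality in $L^2(G_\star;\mathbb{R}^m)$ gives, for all $v$,
\[
 \big|\,\|Av\|-\|v\|_H\big|\le\|v\|_{Q_0}\le\big(\|v\|_Q^2+\tau\|v\|^2\big)^{1/2}.
\]
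Hence $\|Av\|^2\le2(L_\star+\tau)\|v\|^2+2\|v\|_Q^2$, so $M\preceq W$. For $v\in\C$, the same inequality and \eqref{hyp} give
\[
 (\sqrt\mu-\sqrt\tau)\|v\|\le\|Av\|+\|v\|_Q\le\sqrt2\,\|v\|_M.
\]
Finally $\|v\|_W^2\le(4L_\star/\nu+3)\|v\|_M^2$, and $3\le2L_\star/\nu$.
\end{proof}

We minimize $\Phi$ by an accelerated method in the metric $W$. Since \eqref{hyp} holds only on $\C$, all query points are kept feasible, as in \cite{AT}. An inner loop lets us use only Euclidean projections; this is the idea of gradient sliding \cite{LO,KBBGS}. Set
\[
 \theta=\frac14\sqrt{\frac{\nu}{L_\star}},\qquad a=\frac{\theta^2}{1-\theta},\qquad \beta=\frac\nu2,\qquad N=\Big\lceil5\sqrt{L/L_\star}\,\Big\rceil .
\]
For a convex quadratic $h$ and $s\in\K$, the routine $\mathrm{Inner}(h,s)$ starts from $\zeta^0=s^0=s$. For $t=1,\dots,N$, with $\vartheta_t=\frac2{t+1}$ and $p_t=\frac{2t}{N(N+1)}$, it computes
\begin{align*}
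 v^t&=(1-\vartheta_t)\zeta^{t-1}+\vartheta_ts^{t-1},\\
 s^t&=\Pk\big[s^{t-1}-(p_t/\beta)\nabla h(v^t)\big],\\
 \zeta^t&=(1-\vartheta_t)\zeta^{t-1}+\vartheta_ts^t .
\end{align*}
It returns $(\zeta^N,\sum_tp_tv^t,s^N)$. The outer method, which we call \emph{Group-Sliding}, starts from $z_1=s_1=x_0$ and $x_1=\Pk[x_0-\nabla\Phi(x_0)/(9L)]$. For $k\ge1$ it sets
\begin{align*}
 y_k&=(1-\theta)x_k+\theta z_k,\\
 h_k(\zeta)&=\theta\ip{\nabla\Phi(y_k)}{\zeta}+\tfrac a2\big[(1-\theta)\|\zeta-z_k\|_W^2+\theta\|\zeta-y_k\|_W^2\big],\\
 (\zeta_{k+1},z_{k+1},s_{k+1})&=\mathrm{Inner}\big(h_k,(1-\theta)s_k+\theta y_k\big),\\
 x_{k+1}&=(1-\theta)x_k+\theta\zeta_{k+1}.
\end{align*}
All these points lie in $\K$, and the inner loop never applies $A$ or $A^T$. For cyclic shifts, or rotations on a polar grid, a product with either of our choices of $Q$ is a convolution along the orbits and can be computed by FFT.

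The analysis uses three standard facts.

\begin{lemma}\label{standard}
Let $u\in\K$, let $h$ be a convex quadratic, and write $D=h-h(u)$ and $\|v\|_h^2=v^T(\nabla^2h)v$.
\begin{enumerate}
\item[(a)] If $z^+=\Pk[z-v]$, then $2\ip{v}{z^+-u}\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2$.
\item[(b)] If $y=(1-\vartheta)x+\vartheta z$ and $x^+=(1-\vartheta)x+\vartheta\zeta$, then
\[
 D(x^+)=(1-\vartheta)D(x)+\vartheta\ip{\nabla h(y)}{\zeta-u}+\tfrac{\vartheta^2}2\|\zeta-z\|_h^2-\tfrac\vartheta2\|y-u\|_h^2-\tfrac{1-\vartheta}2\|x-y\|_h^2 .
\]
\item[(c)] If $\nabla^2h\preceq\Lambda I$, then $D(\Pk[z-\nabla h(z)/\Lambda])\le\frac\Lambda2\|z-u\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the variational inequality of the projection. For (b), expand $h(x^+)$, $h(x)$ and $h(u)$ about $y$. Part (c) follows from (a) and from (b) with $\vartheta=1$.
\end{proof}

\section{Main result}

\begin{theorem}\label{main}
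Assume \eqref{hyp}, let $Q_0$ be admissible and let $0\le\tau<\mu$. For every $K\ge1$, Group-Sliding satisfies
\begin{equation}\label{new}
 \|x_K-\xd\|\le4\sqrt{\frac L\nu}\exp\Big(-\frac K8\sqrt{\frac\nu{L_\star}}\Big)R+\frac{2\|\xd\|_Q}{\sqrt\nu}+2\min\Big\{\frac1{\sqrt\nu},\frac{\ve_w}\nu\Big\}\|w\| .
\end{equation}
It uses $K$ gradients of $f$, and $O(K\sqrt{L/L_\star})$ projections and products with $Q$. In particular, for $Q_0=L\Delta$ and $\tau=0$,
\begin{equation}\label{simple}
 \|x_K-\xd\|\le6\sqrt\kappa\,\exp\Big(-\frac K{12\sqrt{\kappa_\star}}\Big)R+3\sqrt\kappa\,\delta+\frac{3\|w\|}{\sqrt\mu}.
\end{equation}
\end{theorem}

\begin{remark}
The bound is deterministic. Compared with \eqref{old}, the number of gradients per digit falls from $\kappa$ to $\sqrt{\kappa_\star}$, and the number of projections from $\kappa$ to $\sqrt\kappa$. The asymmetry term in \eqref{new} is zero whenever $\xd$ lies in the span of the eigenvectors of $Q_0$ with eigenvalue at most $\tau$. Such signals need not be invariant, yet they are recovered exactly from noiseless data. Section \ref{examples} shows that neither the order $\sqrt\kappa\,\delta$ nor the threshold $\mu$ can be improved.
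\end{remark}

The quantity $\ve_G$ measures only the asymmetry that $A$ sees, and it can vanish when $\delta>0$. To reach the error level of \eqref{old} on every instance we add a second stage. Put
\[
 r_g=b-A_g\xd,\qquad \Err=\min\Big\{\frac{\ve_0}\mu,\ \Big(\frac{\E_g\|r_g\|^2}{\mu}\Big)^{1/2}\Big\},\qquad \delta_w=\delta+\frac{\|w\|}{\sqrt L}.
\]
Since $r_g=A(\xd-T_g\xd)+w$, we have $\Err\le\sqrt\kappa\,\delta_w$. In the next two theorems, $R$, $\delta$ and $\delta_w$ stand for given upper bounds on these quantities.

\begin{theorem}\label{two}
Assume \eqref{hyp}, and let $0<\eta\le1$ and $0<\epsilon\le R$. Group-Sliding followed by the second stage of Section \ref{sec:two} returns $x$ with $\E\|x-\xd\|\le(1+\eta)\Err+\epsilon$, using
\[
 O\Big(\sqrt{\kappa_\star}\,\log\frac{12\kappa R}\epsilon+\frac1\eta\sqrt{\kappa\min\{n,\kappa\}}\,\log_+\frac{10\kappa\delta_w}\epsilon\Big)
\]
products with $A$ and $A^T$. Here $\log_+=\max\{\log,0\}$.
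\end{theorem}

For $\eta\le\alpha$, the level $(1+\eta)\Err$ never exceeds the limit of \eqref{old}. Both terms of the cost are needed.

\begin{theorem}\label{lower}
Let $512\le\kappa_\star\le\kappa\le n\kappa_\star$, $0\le\delta\le R$ and $K\ge0$. Consider any randomized algorithm that knows $b$, $\K$, $x_0$, the group action and all these constants, and accesses $A$ through at most $K$ products with $A$ and $K$ products with $A^T$. In a sufficiently large dimension there is an instance of \eqref{hyp} with $G_\star=G=\mathbb{Z}_n$, an affine set $\K$, $w=0$ and $\ve_G=0$, on which the output $x$ satisfies
\[
 \E\|x-\xd\|\ge\frac38\max\Big\{R\exp\Big(-\frac{40K}{\sqrt{\kappa_\star}}\Big),\ \delta\exp\Big(-\frac{1000K}{\sqrt{\kappa\min\{n,\kappa\}}}\Big)\Big\}.
\]
\end{theorem}

\begin{remark}
Take parameters as in Theorem \ref{lower}, and consider the instances with $w=0$ and $\ve_G=0$, for which \eqref{old} promises exact recovery. For $\epsilon\le\delta/\kappa$, the optimal number of products needed for expected error $\epsilon$ is
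\[
 \Theta\Big(\sqrt{\kappa_\star}\,\log\frac R\epsilon+\sqrt{\kappa\min\{n,\kappa\}}\,\log\frac\delta\epsilon\Big).
\]
For $6\sqrt\kappa\,\delta\le\epsilon\le R/\kappa$ it is $\Theta(\sqrt{\kappa_\star}\log(R/\epsilon))$. In particular, no method can in general combine the rate of \eqref{simple} with the error level of \eqref{old}.
\end{remark}

\begin{remark}
Our theorems concern convex $\K$. The result of \cite{TX} also allows nonconvex sets, with factor $2\alpha$, which contracts only if $\kappa<4/3$. There a known argument \cite{Bl} already gives a wider range, at $n$ gradients per step. If $x\in\K$ and $x^+=\Pk[x-\nabla F(x)/L_\star]$, comparing $x^+$ with $\xd$ in the quadratic majorant of $F$ gives $F(x^+)-F(\xd)\le\frac12(\kappa_\star-1)\|x-\xd\|_H^2$. By \eqref{residual} below, which does not use convexity,
\[
 \|x^+-\xd\|_H\le\sqrt{\kappa_\star-1}\,\|x-\xd\|_H+2\sqrt\mu\,\Err .
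\]
This contracts when $\kappa_\star<2$.
\end{remark}

\subsection{The proof of Theorem \ref{main}}

\begin{proof}
Since $\theta\le1/4$, we have $a\le\nu/(12L_\star)\le1/24$. Lemma \ref{compare} therefore gives
\begin{equation}\label{absorb}
 a\|v\|_W^2+\beta\|v\|^2\le\|v\|_M^2\qquad(v\in\C).
\end{equation}

\emph{The inner loop.} The Hessian of $h=h_k$ is $aW\preceq\Lambda I$, where $\Lambda=28La$. By the choice of $N$,
\[
 p_t\vartheta_t\Lambda\le4\Lambda/N^2\le112\nu/300\le\beta.
\]
Let $P_t=p_1+\dots+p_t$, so that $P_0=0$, $P_N=1$ and $\vartheta_t=p_t/P_t$. Multiply Lemma \ref{standard}(b) by $P_t$, discard its last term, and bound the inner product by part (a). The terms in $\|s^t-s^{t-1}\|^2$ have a nonpositive sum, so
\begin{align*}
 P_t[h(\zeta^t)-h(\xd)]+\tfrac{p_t}2\|v^t-\xd\|_h^2\le{}&P_{t-1}[h(\zeta^{t-1})-h(\xd)]\\
 &+\tfrac\beta2\big(\|s^{t-1}-\xd\|^2-\|s^t-\xd\|^2\big).
\end{align*}
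Sum over $t$ and apply Jensen's inequality to $z_{k+1}=\sum_tp_tv^t$ and to $s^0=(1-\theta)s_k+\theta y_k$:
\begin{multline}\label{inner}
 h_k(\zeta_{k+1})-h_k(\xd)+\tfrac a2\|z_{k+1}-\xd\|_W^2+\tfrac\beta2\|s_{k+1}-\xd\|^2\\
 \le\tfrac\beta2\big[(1-\theta)\|s_k-\xd\|^2+\theta\|y_k-\xd\|^2\big].
\end{multline}

\emph{The outer loop.} Let $D=\Phi-\Phi(\xd)$. Apply Lemma \ref{standard}(b) to $\Phi$. Using $M\preceq W$, $\theta^2=a(1-\theta)$ and the definition of $h_k$, we obtain
\begin{multline}\label{outer}
 D(x_{k+1})\le(1-\theta)D(x_k)+h_k(\zeta_{k+1})-h_k(\xd)\\
 +\tfrac a2\big[(1-\theta)\|z_k-\xd\|_W^2+\theta\|y_k-\xd\|_W^2\big]-\tfrac\theta2\|y_k-\xd\|_M^2 .
\end{multline}
Define
\[
 V_k=D(x_k)+\tfrac a2\|z_k-\xd\|_W^2+\tfrac\beta2\|s_k-\xd\|^2 .
\]
Adding \eqref{inner} and \eqref{outer}, and applying \eqref{absorb} to $y_k-\xd\in\C$, gives $V_{k+1}\le(1-\theta)V_k$. This does not require $V_k\ge0$. By Lemma \ref{standard}(c), $2V_1\le(9L+28La+\beta)R^2\le12LR^2$. Hence
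\begin{equation}\label{gap}
 2D(x_K)\le12L(1-\theta)^{K-1}R^2\le16L\exp(-\theta K)R^2 .
\end{equation}

\emph{The estimation error.} For $e=x_K-\xd$ we have
\[
 D(x_K)=\tfrac12\|e\|_M^2-\ip{Ae}{w}+\ip{e}{Q\xd}.
\]
Since $e\in\C$ and $G_\star$ contains the identity, $\ip{Ae}{w}\le\min\{\|Ae\|,\ve_w\|e\|\}\|w\|$. Also $\|Ae\|$, $\|e\|_Q$ and $\sqrt\nu\|e\|$ are all at most $\|e\|_M$. Thus
\[
 D(x_K)\ge\tfrac12\|e\|_M^2-\rho\|e\|_M,\qquad \rho=\|\xd\|_Q+\min\{1,\ve_w/\sqrt\nu\}\|w\| .
\]
With \eqref{gap}, this gives $\sqrt\nu\|e\|\le\|e\|_M\le2\rho+4\sqrt L\exp(-\theta K/2)R$, which is \eqref{new}. For \eqref{simple}, substitute $\nu=\mu/2$ and $\|\xd\|_Q=\sqrt L\,\delta$.
\end{proof}

\subsection{The proof of Theorem \ref{two}}\label{sec:two}

The second stage adapts existing methods to \eqref{hyp}: a damped Group-PGD if $n>\kappa$, and the MiG method of \cite{ZSC} if $n\le\kappa$.

\begin{proof}
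By \eqref{simple}, $\lceil12\sqrt{\kappa_\star}\log(12\sqrt\kappa R/\epsilon)\rceil$ steps give a point $x'\in\K$ with
\[
 R':=\|x'-\xd\|\le\epsilon/2+3\sqrt\kappa\,\delta_w.
\]
If $\epsilon\ge6\sqrt\kappa\,\delta_w$, we stop. Otherwise $R'\le6\sqrt\kappa\,\delta_w$ and $\log(10\kappa\delta_w/\epsilon)>1/2$, and we continue from $x'$. The definitions of $\ve_0$ and $\Err$, with \eqref{hyp} and Cauchy--Schwarz, give
\begin{equation}\label{residual}
 \ip{A_gv}{r_g}\le\ve_0\|v\|,\qquad \E_g\ip{A_gv}{r_g}\le\sqrt\mu\,\Err\|v\|_H\qquad(v\in\C).
\end{equation}

\emph{The case $n>\kappa$.} Run Group-PGD with step size $\eta/L$. Let $e,e^+\in\C$ be consecutive errors and put $p=e-\frac\eta LA_g^T(A_ge-r_g)$. The projection satisfies $\|e^+\|^2\le\ip{e^+}{p}$. As in \cite{TX}, it follows that
\[
 \E_g\|e^+\|\le\E_g\big\|(I-\tfrac\eta LA_g^TA_g)e\big\|+\frac{\eta\ve_0}L\le\Big(1-\frac{\eta(2-\eta)}{2\kappa}\Big)\|e\|+\frac{\eta\ve_0}L .
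\]
As in the analysis of noisy Kaczmarz iterations \cite{Ne}, we also have
\[
 \|e^+\|^2\le\|p\|^2\le\|e\|^2-\tfrac\eta L\|A_ge\|^2+\tfrac\eta L\|r_g\|^2 .
\]
Iterate both inequalities in expectation and use $2/(2-\eta)\le1+\eta$. After $k$ steps the expected error is at most $\exp(-\eta k/(2\kappa))R'+(1+\eta)\Err$, which proves this case.

\emph{The case $n\le\kappa$.} By \eqref{hyp}, $F$ is coercive on $\K$, so it has a minimizer $u$ there. Optimality gives
\[
 D(x):=F(x)-F(u)\ge\tfrac12\|x-u\|_H^2\quad(x\in\K),\qquad \|u-\xd\|_H^2\le\E_g\ip{A_g(u-\xd)}{r_g}.
\]
By \eqref{residual}, $\|u-\xd\|_H\le\sqrt\mu\,\Err$, and so $\|u-\xd\|\le\Err$. Put $\sigma=\eta^2\mu/8$. For $y\in\K$, \eqref{hyp} and the triangle inequality now give
\begin{equation}\label{almost}
 \|y-\xd\|\le\frac{\|y-u\|_H}{\sqrt\mu}+\Err,\qquad \sigma\|y-u\|^2\le\|y-u\|_H^2+\eta^2\mu\Err^2 .
\end{equation}

For this stage we use the parameters
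\[
 \theta=\eta\sqrt{\frac n{48\kappa}}\le\frac12,\qquad \gamma=\frac1{3L\theta},\qquad \omega=1+\gamma\sigma=1+\frac{2\theta}n,\qquad \Sigma=\sum_{t=0}^{n-1}\omega^t .
\]
Start from $x=\Pk[x'-\nabla F(x')/L_\star]$ and $z_0=x'$. An epoch computes $\nabla F(x)$ and then, for $t=0,\dots,n-1$ with a fresh uniform $g$ each time,
\begin{align*}
 y_t&=(1-\theta)x+\theta z_t,& d_t&=\nabla F(x)+A_g^TA_g(y_t-x),\\
 z_{t+1}&=\Pk\big[(z_t+\gamma\sigma y_t-\gamma d_t)/\omega\big],& \bar x_t&=(1-\theta)x+\theta z_{t+1}.
\end{align*}
It ends by replacing $(x,z_0)$ with $(\Sigma^{-1}\sum_t\omega^t\bar x_t,\ z_n)$. Its cost is $2n$ products with each of $A$ and $A^T$.

The point $z_{t+1}$ minimizes $\ip{d_t}{\zeta}+\frac1{2\gamma}\|\zeta-z_t\|^2+\frac\sigma2\|\zeta-y_t\|^2$ over $\zeta\in\K$. By strong convexity,
\[
 \ip{d_t}{z_{t+1}-u}\le\tfrac1{2\gamma}\big(\|z_t-u\|^2-\omega\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2\big)+\tfrac\sigma2\|y_t-u\|^2 .
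\]
The vector $\chi=\nabla F(y_t)-d_t$ has mean zero and $\E_g\|\chi\|^2\le L\|x-y_t\|_H^2$. Hence
\[
 \theta\,\E_g\ip{\chi}{z_{t+1}-u}=\theta\,\E_g\ip{\chi}{z_{t+1}-z_t}\le\tfrac14\|x-y_t\|_H^2+L\theta^2\,\E_g\|z_{t+1}-z_t\|^2 .
\]
Insert these bounds into Lemma \ref{standard}(b). Since $\frac32L\theta^2=\frac\theta{2\gamma}$ and $\frac14\le\frac{1-\theta}2$, inequality \eqref{almost} yields
\[
 \E_g\Big[D(\bar x_t)+\frac{\theta\omega}{2\gamma}\|z_{t+1}-u\|^2\Big]\le(1-\theta)D(x)+\frac\theta{2\gamma}\|z_t-u\|^2+\frac\theta2\eta^2\mu\Err^2 .
\]
Sum with weights $\omega^t/\Sigma$, and use the convexity of $D$ and $\omega^n\ge1+2\theta\ge(1-\theta)^{-1}$. Over one epoch, the quantity
\[
 V=D(x)+\frac{\theta}{2\gamma\Sigma(1-\theta)}\|z_0-u\|^2
\]
therefore satisfies $\E V^+\le(1-\theta)V+\frac\theta2\eta^2\mu\Err^2$. The coefficient of $\|z_0-u\|^2$ is at most $\theta/(\gamma n)=\sigma/2$, so initially $V\le L_\star(R'+\Err)^2$ by Lemma \ref{standard}(c). After $k$ epochs, \eqref{almost} gives
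\[
 \E\|x-\xd\|\le\Err+\sqrt{2\E V/\mu}\le(1+\eta)\Err+\sqrt{2\kappa_\star}\,(R'+\Err)\exp(-\theta k/2).
\]
The last term is at most $10\kappa\delta_w\exp(-\theta k/2)$. Since $n/\theta=\sqrt{48n\kappa}/\eta$, the stated cost follows.
\end{proof}

\subsection{The proof of Theorem \ref{lower}}

The first term of the maximum is the classical bound \cite{NY}; for randomized algorithms see \cite{DEM,Sh}. The second term needs a new argument. Finite-sum lower bounds do not apply, because a single product with $A$ can act on a superposition of all the transformed iterates. We build $J$ linear systems whose outputs $A$ adds together, and show that superposition gains only a constant factor over treating them one at a time.

We use the shifts on words familiar from noncommutative dilation theory \cite{Po}. Let $\mathcal F$ be the complex Hilbert space whose orthonormal basis consists of the words of length at most $\ell$ in the letters $1,\dots,J$. Let $\Omega$ be the empty word. The operator $S_j$ prepends the letter $j$, and sends words of length $\ell$ to zero. For $7/8\le q<1$, put
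\[
 \lambda=1-q^2\le\tfrac14,\qquad B_j=I-qS_j,\qquad \xi_j=\sqrt\lambda\,B_j^{-1}\Omega=\sqrt\lambda\sum_{i=0}^{\ell}q^iS_j^i\Omega .
\]
Then $\|\xi_j\|^2=1-q^{2\ell+2}$. For $K<\ell$, call subspaces $\Y_0,\dots,\Y_K$ a \emph{chain} if
\[
 \Y_0=\mathbb{C}\Omega,\qquad \Y_{k+1}=\Y_k+\mathbb{C}\sum_jS_ju_{k,j}\quad\text{for some }u_{k,1},\dots,u_{k,J}\in\Y_k .
\]
By induction, $\Y_k$ is supported on words of length at most $k$ and is invariant under every $S_j^*$.

\begin{lemma}\label{chain}
Every chain satisfies $\displaystyle\frac1J\sum_j\dist(\xi_j,\Y_K)^2\ge q^2\exp(-20\lambda K/J)-q^{2\ell+2}$.
\end{lemma}

\begin{proof}
Define $c(y)\in\mathbb{C}^J$ by $c(y)_j=\lambda^{-1/2}\xi_j^*y$. Then $c(\Omega)=\mathbf 1$, the all-ones vector, and $c(S_jy)=q\,c(y)_je_j$ for $y\in\Y_K$. For a subspace $\Y$, let $\mathsf G(\Y)=\sum_yc(y)c(y)^*$, where the sum is over an orthonormal basis. This matrix does not depend on the basis and is monotone in $\Y$.

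Since $I=\Omega\Omega^*+\sum_jS_jS_j^*$, the orthogonal sum $\mathcal Z_k=\mathbb{C}\Omega\oplus\bigoplus_jS_j\Y_k$ contains $\Y_k$, and hence also $\Y_{k+1}$. Write $\diag$ for the diagonal part of a matrix, and set
\[
 \Gamma_k=\mathsf G(\mathcal Z_k)-\mathsf G(\Y_k)=\mathbf 1\mathbf 1^*+q^2\diag\mathsf G(\Y_k)-\mathsf G(\Y_k)\succeq0 .
\]
Then $\Gamma_0=q^2I$ and
\begin{equation}\label{diagonal}
 (\Gamma_k)_{jj}=1-\lambda\mathsf G(\Y_k)_{jj}=\dist(\xi_j,\Y_k)^2+q^{2\ell+2}>0 .
\end{equation}
The dimension grows by at most one at each step, so $\mathsf G(\Y_{k+1})-\mathsf G(\Y_k)=cc^*$ for some vector $c$. It satisfies
\[
 cc^*\preceq\Gamma_k,\qquad \Gamma_{k+1}=\Gamma_k-cc^*+q^2\diag(cc^*).
\]
Let $s_{k,j}=|c_j|^2/(\Gamma_k)_{jj}\in[0,1]$ and $s_k=\sum_js_{k,j}$. Then
\begin{equation}\label{progress}
 (\Gamma_{k+1})_{jj}=(1-\lambda s_{k,j})(\Gamma_k)_{jj}.
\end{equation}

We bound $\sum_ks_k$ through the determinant of $X_k=\Gamma_k+\diag\Gamma_k$. The matrix $X'=X_k-cc^*$ satisfies $X'\succeq\diag\Gamma_k$, so
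\[
 \det X_k/\det X'=1+c^*(X')^{-1}c\le1+s_k .
\]
Next, $X_{k+1}=X'+(1-2\lambda)\diag(cc^*)$, and $1-2\lambda\ge1/2$. Add these diagonal entries one at a time. Just before the $j$th addition, the current matrix $X\succ0$ has $(X^{-1})_{jj}\ge1/X_{jj}\ge1/(2(\Gamma_k)_{jj})$. That addition therefore multiplies the determinant by at least $1+s_{k,j}/4\ge\exp(s_{k,j}/5)$. Consequently
\[
 \log\det X_{k+1}-\log\det X_k\ge\frac{s_k}5-\log(1+s_k)\ge\frac{s_k}{10}-\frac32 .
\]
On the other hand, Hadamard's inequality and \eqref{progress} give $\det X_K\le(2q^2)^J=\det X_0$. Thus $\sum_{k<K}s_k\le15K$.

Since $\log(1-t)\ge-4t/3$ on $[0,1/4]$, \eqref{progress} now gives $\sum_j\log((\Gamma_K)_{jj}/q^2)\ge-20\lambda K$. The arithmetic--geometric mean inequality and \eqref{diagonal} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The instance.} We regard complex spaces as real spaces of twice the dimension, so that transposes are adjoints. Let $J\le n$, and let $U_0,\dots,U_J$ be independent Haar unitaries on $\mathcal F\otimes\mathbb{C}^p$, where $p$ will be large. A signal is $x=(t_j,u_j)_{j=1}^J$, with $t_j\in\mathbb{C}$ and $u_j\in\mathcal F\otimes\mathbb{C}^p$. The generator of $\mathbb{Z}_n$ multiplies the $j$th block by $\exp(2\pi\mathrm i(j-1)/n)$. Set
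\[
 Ax=\sum_jA^{(j)}(t_j,u_j),\qquad A^{(j)}(t,u)=U_0\big[(B_j\otimes I)U_j^*u-\sqrt\lambda\,t\,\Omega\otimes e_1\big],
\]
\[
 b=0,\qquad \K=\{x:t_1=\dots=t_J=1\},\qquad x_0=(1,0)_j,\qquad \xd=\big(1,U_j(\xi_j\otimes e_1)\big)_j .
\]
Each $A^{(j)}$ annihilates the corresponding block of $\xd$. Hence $A_g\xd=0$ for all $g$, so $w=0$ and $\ve_G=0$. By orthogonality of characters, $\|v\|_H^2=\sum_j\|A^{(j)}v_j\|^2$. Moreover,
\[
 \|A^{(j)}\|^2\le\lambda+(1+q)^2\le4,\qquad \|A^{(j)}(0,u)\|\ge(1-q)\|u\|.
\]
Thus \eqref{hyp} holds with
\begin{equation}\label{constants}
 \mu=(1-q)^2,\qquad L_\star=4,\qquad L=4J .
\end{equation}
Also $\|x_0-\xd\|\le\sqrt J$. Since $\E_gT_g$ is an orthogonal projection, $\Delta\preceq2I$, and so $\|\xd\|_\Delta\le2\sqrt J$.

\emph{Revealing the unitaries.} We expose each $U_j$ only as needed, a standard device for matrix--vector lower bounds \cite{CDLLN}. Fix the random seed of the algorithm. Its inputs do not depend on the $U_j$. Each product with $A$ or $A^*$ consists of evaluations of the form $U_j^*u$, followed by evaluations of the form $U_jv$.

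Keep a subspace $\V_j$, initially zero, on which $U_j$ has been revealed. By invariance of Haar measure and induction, given all that has been revealed, the maps $U_j:\V_j^\perp\to(U_j\V_j)^\perp$ are independent uniform isometries. To evaluate $U_jv$, add $v$ to $\V_j$ and sample its image from the conditional law. To evaluate $U_j^*u$ for $u\notin U_j\V_j$, normalize the component of $u$ orthogonal to $U_j\V_j$. Its preimage is uniform on the unit sphere of $\V_j^\perp$, so we may generate it by projecting and normalizing a fresh standard complex Gaussian vector $\gamma$. The new $\V_j$ is then $\V_j+\mathbb{C}\gamma$, and it contains $U_j^*u$.

At the end, evaluate $U_j^*\hat u_j$ in the same way for each block of the output $x=(\hat t_j,\hat u_j)_j$. At most $m_0=(J+1)(K+1)$ of the vectors $\gamma$ are used, and we draw all $m_0$ in advance.

\emph{Reduction to a chain.} Expand each of these Gaussian vectors in the basis of words, with coefficients in $\mathbb{C}^p$. Let $Z\subseteq\mathbb{C}^p$ be the span of all the coefficients, and let $\phi$ be the projection of $e_1$ onto $Z^\perp$. The law of $Z$ is unitarily invariant. For large $p$ we therefore have $\phi\ne0$ almost surely, and
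\[
 \E\|\phi\|\ge\E\|\phi\|^2\ge1-m_0\dim(\mathcal F)/p\ge0.99 .
\]
The map $\Pi=I\otimes\phi^*/\|\phi\|^2$ from $\mathcal F\otimes\mathbb{C}^p$ to $\mathcal F$ annihilates every $\gamma$ and has norm $1/\|\phi\|$. It satisfies $\Pi(y\otimes e_1)=y$, and $\Pi(B\otimes I)=B\Pi$ for every operator $B$ on $\mathcal F$.

We claim that, for each outcome, there is a chain such that $\Pi\V_j\subseteq\Y_k$ for all $j$ after $k$ products with $A$. An evaluation of $U_j^*$ does not change $\Pi\V_j$. A product $A^*y$ adds the vector $(B_j^*\otimes I)U_0^*y$ to $\V_j$, and its image under $\Pi$ lies in $B_j^*\Y_k\subseteq\Y_k$. A product of $A$ with $(t_j,u_j)_j$ adds to $\V_0$ a vector whose image is
\[
 \sum_j\big(u_{k,j}-qS_ju_{k,j}-\sqrt\lambda\,t_j\Omega\big),\qquad u_{k,j}:=\Pi U_j^*u_j\in\Y_k .
\]
This lies in $\Y_{k+1}:=\Y_k+\mathbb{C}\sum_jS_ju_{k,j}$, which proves the claim. If fewer than $K$ products are made, extend the chain constantly.

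In particular $\Pi U_j^*\hat u_j\in\Y_K$, and so
\[
 \|x-\xd\|^2\ge\sum_j\|U_j^*\hat u_j-\xi_j\otimes e_1\|^2\ge\|\phi\|^2\sum_j\dist(\xi_j,\Y_K)^2 .
\]
Choose $\ell>K$ so large that the bound of Lemma \ref{chain} is at least $0.64\exp(-20\lambda K/J)$, and then choose $p$. Since $\lambda\le2(1-q)$,
\begin{equation}\label{hard}
 \E\|x-\xd\|\ge\tfrac34\sqrt J\exp\big(-20(1-q)K/J\big).
\end{equation}
After averaging over the seed, \eqref{hard} also holds for some fixed choice of the unitaries.

\emph{The parameters.} Rescaling $A$ gives any prescribed $\mu$. By \eqref{constants}, we only need $4/(1-q)^2\le\kappa_\star$ and $4J/(1-q)^2\le\kappa$.

For the first term of the theorem, take $J=1$ and $1-q=2/\sqrt{\kappa_\star}$, and scale $\K$, $x_0$ and $\xd$ by $R$. The action is trivial, so the signal is invariant, and \eqref{hard} gives the bound.

For the second term, take $J=\min\{n,\lfloor\kappa/256\rfloor\}$ and $1-q=2\sqrt{J/\kappa}\le1/8$. Then
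\[
 4/(1-q)^2=\kappa/J\le\max\{\kappa/n,512\}\le\kappa_\star.
\]
Scale by $\delta/(2\sqrt J)$, which makes the asymmetry at most $\delta$ and the initial error at most $R$. Now \eqref{hard} becomes $\frac38\delta\exp(-40K/\sqrt{J\kappa})$. Since $J\ge\min\{n,\kappa\}/512$ and $40\sqrt{512}<1000$, the bound follows. We use whichever of the two instances gives the larger bound.
\end{proof}

\section{Verification on two examples}\label{examples}

We compare the two methods and their bounds on examples that can be computed exactly.

The first example is subsampling. Let $d=nm$ with $n\ge3$ odd, let $T$ be the cyclic shift, and let $A$ keep every $n$th entry. Take $\K=\mathbb{R}^d$, $w=0$, and $G_\star$ as in Lemma \ref{interval}. Then $H=I/n$, so $\kappa=n$ and $\kappa_\star=1$. At frequency $\psi\in[-\pi,\pi]$, the matrix $Q_0$ of that lemma has eigenvalue at most $n\psi^2/4$. With $\tau=\mu/4$, the penalty therefore vanishes on the band $|\psi|\le1/n$, a subspace of dimension about $m/\pi$. Group-Sliding recovers every signal in this band to accuracy $\epsilon$ with $O(\log(nR/\epsilon))$ gradients. This parallels the derivation of sampling theorems from Poincar\'e inequalities \cite{Pe}.

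By contrast, a step of Group-PGD overwrites one residue class modulo $n$ with the data. It needs at least $n$ steps to reach every entry, and it converges to the nearest-neighbour interpolant. That limit is wrong for every nonconstant signal in the band. Otherwise $(I-T)\xd$ would be a nonzero signal in the band with zero data, contradicting exact recovery.

The second example shows that the error terms are sharp. Let $\K=\mathbb{R}^2$ and $A=e_1^T$, let $T_g$ be the rotation by a small angle $\psi=2\pi/|G|$, and let $G_\star=\{\mathrm{id},g,g^{-1}\}$. Then
\[
 L=1,\qquad \mu=\tfrac23\sin^2\psi,\qquad \Delta=\frac{\mu}{\cos^2(\psi/2)}\,I .
\]
The signals $\pm e_2$ both give $b=0$, so every estimator has expected error at least $1$ on one of them. Here $\sqrt\kappa\,\delta=1/\cos(\psi/2)\to1$ as $\psi\to0$. The asymmetry term of \eqref{simple} is thus optimal within a factor of $3$, while the corresponding term of \eqref{old} has limit at least $\ve_G/\mu=\sqrt{3\kappa/2}$. Finally, for fixed $c>1$ and small $\psi$, both signals lie in the kernel of $(L\Delta-c\mu I)_+$. Exact recovery therefore cannot be extended to the threshold $\tau=c\mu$.

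\section{Conclusion}

For convex constraints, the hypothesis behind Group-PGD is enough to obtain the accelerated rate of the completed operator while paying only for the measured one. This rate holds down to the worst-case optimal error for the given asymmetry. At higher accuracy the cost per digit rises to $\sqrt{\kappa\min\{n,\kappa\}}$, and our upper and lower bounds agree up to constants and a factor $\kappa$ inside the logarithms. The methods require $\mu$ to be known, and it would be useful to adapt to it. The instance that forces the slower rate has a constraint set that is not invariant under the group, and we have not determined the complexity for invariant $\K$.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{AT} A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.
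\bibitem{Bl} T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{KBBGS} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.
\bibitem{LO} G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.
\bibitem{Mi} L. Miller. Resolvent conditions for the control of unitary groups and their approximations. \emph{J. Spectr. Theory} 2:1--55, 2012.
\bibitem{Ne} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT} 50, 2010.
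\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OZKB} S. E. Otto, N. Zolman, J. N. Kutz and S. L. Brunton. A unified framework to enforce, discover, and promote symmetry in machine learning. arXiv:2311.00212, 2023.
\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory} 64(6):4129--4158, 2018.
\bibitem{Pe} I. Pesenson. Sampling in Paley--Wiener spaces on combinatorial graphs. \emph{Trans. Amer. Math. Soc.} 360, 2008.
\bibitem{Po} G. Popescu. Isometric dilations for infinite sequences of noncommuting operators. \emph{Trans. Amer. Math. Soc.} 316, 1989.
\bibitem{Sh} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{TGBD} J. Tang, M. Golbabaee, F. Bach and M. Davies. Rest-Katyusha: exploiting the solution's structure via scheduled restart schemes. \emph{NeurIPS}, 2018.
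\bibitem{TX} J. Tang and G. Xu. Group symmetry enables faster optimization in inverse problems. arXiv:2505.13223, 2025.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{XLT} G. Xu, J. Li and J. Tang. A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831, 2026.
\bibitem{ZSC} K. Zhou, F. Shang and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. \emph{ICML}, 2018.
\end{thebibliography}

\end{document}
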